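# On the Distribution of Randomly Weighted Centers of the Solution Set in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual interior-point method uses a vector of weights, and these weights decide which solution of a linear program it approaches. We ask whether uniformly random weights select a uniformly random solution. For a bounded solution set, we prove that the weighted center has a polynomial density. The density is constant exactly when the constraints describing the set split into simplex constraints on disjoint groups of variables.

Far more solution sets have a nearly constant density. Let the set be given by $m$ independent equations in $n$ nonnegative variables, none identically zero, and let $\lambda$ be the largest leverage score at its analytic center. When $\lambda\sqrt m\,\ln^4 n\to0$, we determine the limiting total variation distance to the uniform distribution, and we give an explicit rescaling of the weights that makes this distance tend to zero. The condition is sharp up to the logarithmic factor. For $k\times k$ doubly stochastic matrices, the distance is $O(k^{-1/2}\ln^4k)$ without any rescaling.

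**Keywords:** Linear programming, Interior-point methods, Weighted center, Random weights, Uniform sampling.

**Abbreviated Title:** On Randomly Weighted Centers

## 1 Introduction

Consider the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{1.1}$$

and let $y$ be the vector of dual slacks. We assume that the primal and the dual have strictly feasible points, so that their solution sets $\mathcal S_x$ and $\mathcal S_y$ are bounded. By strict complementarity, the indices split into the set $I_x^+$ of those with $x_i>0$ somewhere on $\mathcal S_x$ and the set $I_y^+$ of those with $y_i>0$ somewhere on $\mathcal S_y$.

Let $e$ be the vector of ones. For a weight vector satisfying

$$w>0,\qquad e^Tw=n,\tag{1.2}$$

the $w$-center of $\mathcal S_x$ is

$$x^w=\arg\max\Big\{\sum_{i\in I_x^+}w_i\ln x_i:\ x\in\mathcal S_x\Big\},$$

and $y^w$ is defined similarly. The point $x^e$ is the analytic center.

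McLinden [9] and Megiddo [10] showed that the path $x_iy_i=\mu w_i$ ends at $(x^w,y^w)$. Zhang and Tapia [17] proved the corresponding statement for the primal-dual algorithm with weights $w$. If its centering parameters and step-lengths are bounded away from zero, and its iterates stay in a wide neighborhood of the path and converge, then the limit is $(x^w,y^w)$. See Bonnans and Gonzaga [3] for conditions under which iterates converge.

Every relative interior point of $\mathcal S_x$ is a $w$-center for some $w$. Changing the weights is therefore a natural way to obtain other solutions, and it raises the following question.

*If $w$ is uniformly distributed on the simplex (1.2), how is $x^w$ distributed? Is it a uniformly random solution?*

We first simplify the setting. Multiplying $w$ by a positive scalar does not change the center, so we may take $w=\xi$, where $\xi_1,\dots,\xi_n$ are independent exponential variables of mean one. Then $x^w$ and $y^w$ depend on disjoint sets of variables and are independent. The two solution sets have the same form, so we treat only $\mathcal S_x$. After deleting the variables outside $I_x^+$ and any dependent equations, and reusing the letters $A,b,m,n$, we have

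$$\mathcal S_x=\mathcal P=\{x\in\mathbf R^n: Ax=b,\ x\ge0\}.\tag{1.3}$$

Here $A$ has full row rank $m$, and $\mathcal P$ is bounded and contains a positive point. We assume $m<n$. Every such polytope is the solution set of (1.1) with $c=0$.

Random weights are familiar in statistics. When $\mathcal P$ is a simplex, $x^w$ is Rubin's Bayesian bootstrap [13] and is exactly uniform. In general it is an instance of the weighted likelihood bootstrap of Newton and Raftery [11], whose asymptotic theory keeps the dimension fixed. Computing the density of an optimizer from a Jacobian is also standard; see Skovgaard [15]. Sabot [14] obtained sums over spanning trees, resembling (2.3) below, for random flows generated by Markov chains.

There is also earlier work connecting exponential variables with uniform distributions on polytopes. Barvinok and Hartigan [1] estimate volumes by representing the uniform distribution on $\mathcal P$ as that of independent exponentials conditioned on $Ax=b$. Chatterjee, Diaconis and Sly [6] show that submatrices of side $k^{1/2-a}$, $a>0$, of a uniform $k\times k$ doubly stochastic matrix are close, after scaling, to independent exponentials. Cappellini et al. [5] apply Sinkhorn scaling to random matrices to obtain a density that is approximately flat near the center. Barrier functions are also used to construct Markov chains for sampling, as in Kannan and Narayanan [8]. We know of no earlier result that compares the full distribution of a weighted center with the uniform distribution as the dimension grows.

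In Section 2 we compute the distribution of $x^w$ and decide when it is exactly uniform. In Section 3 we determine its distance from the uniform distribution when the leverage scores are small, and we show how to correct its bias.

## 2 The Exact Distribution

We begin with some notation. Products and quotients of vectors are componentwise, and $X,Z,W$ are the diagonal matrices formed from $x,z,w$. We orthonormalize the equations, so that $AA^T=I$, and we denote the columns of $A$ by $a_i$. Let

$$\mathcal K=\{v\in\mathbf R^m:A^Tv>0\},\qquad z=A^Tv.$$

Densities on $\mathcal P$ refer to $(n-m)$-dimensional volume.

The first lemma is a form of the classical parametrization of interior pairs by their complementarity products [9, 10].

**Lemma 2.1** *The map $(x,v)\mapsto w=XA^Tv$ is a diffeomorphism from $ri(\mathcal P)\times\mathcal K$ onto the positive orthant, and its inverse has first component $x^w$. The absolute value of its Jacobian is*

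$$J(x,v)=\det(AXZ^{-1}A^T)\prod_{i=1}^nz_i.\tag{2.1}$$

*Moreover,*

$$e^Tw=b^Tv.\tag{2.2}$$

**Proof:** A positive $x\in\mathcal P$ equals $x^w$ if and only if $w/x=A^Tv$ for some $v$. This $v$ is unique and lies in $\mathcal K$, so the map is bijective.

Let the columns of $N$ be an orthonormal basis of the null space of $A$. The derivative of the map is $Z[N,\ Z^{-1}XA^T]$. Multiplying the second factor on the left by the orthogonal matrix $[N,\ A^T]^T$ gives a block triangular matrix with diagonal blocks $I$ and $AXZ^{-1}A^T$. This proves (2.1), and $J>0$ shows that the inverse is smooth. Finally, $e^Tw=x^TA^Tv=b^Tv$. □

By (2.2), the exponential density $\exp(-e^Tw)$ does not depend on $x$ in the new coordinates. This leads to our first result.

**Theorem 2.1** *For uniformly random weights, $x^w$ has the density*

$$f(x)=\sum_{|B|=m}c_B\prod_{i\in B}x_i,\qquad c_B=\det(A_B)^2\int_{\mathcal K}e^{-b^Tv}\prod_{i\notin B}a_i^Tv\;dv.\tag{2.3}$$

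*The coefficient $c_B$ is positive precisely when $B$ is a basis. On the affine set $Ax=b$, the polynomial $f$ has degree at most $m-1$.*

**Proof:** By Lemma 2.1, the pair $(x,v)$ has density $J(x,v)e^{-b^Tv}$. Expand (2.1) by the Cauchy–Binet formula and integrate over $v$. The integrals are finite because $b=Ax$ for a positive $x$, so that $b^Tv$ is at least a positive multiple of $\|v\|$ on $\mathcal K$.

If $Ap=0$, the coefficient of $t^m$ in $f(x+tp)$ is

$$\int_{\mathcal K}\det\big(A\,diag(p)Z^{-1}A^T\big)\prod_iz_i\;e^{-b^Tv}dv.$$

The determinant vanishes, since $A\,diag(p)Z^{-1}A^Tv=Ap=0$. This proves the degree bound. □

We call (1.3) a *coordinate product of simplices* if the variables can be split into $m$ groups so that $Ax=b$ is equivalent to one equation for each group, with positive coefficients and positive right-hand side. This is a property of the description (1.3), as it must be, since redundant inequalities affect the centers.

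**Theorem 2.2** *For uniformly random weights, $x^w$ is uniform on $\mathcal P$ if and only if (1.3) is a coordinate product of simplices.*

**Proof:** Suppose a group has the equation $\sum\gamma_ix_i=1$. Then $\gamma_ix_i^w=w_i/\sum_jw_j$, with the sum taken over the group. This point is uniform on the simplex, and different groups are independent.

Conversely, suppose $f$ is constant on $\mathcal P$. It is then a positive constant on the whole affine set $Ax=b$. At the basic solution $x$ of any basis $B$, feasible or not, (2.3) gives

$$f(x)=c_B\prod_{i\in B}x_i.$$

Hence every basic solution is nondegenerate and has an even number of negative components.

Choose a feasible basis $B$ and write the equations as

$$x_i+\sum_{j\notin B}T_{ij}x_j=\bar b_i>0,\qquad i\in B.$$

Fix $j\notin B$ and consider the line on which $x_j=t$ and the other nonbasic variables vanish. Each nonzero $T_{ij}$ gives a basic solution on this line at $t_i=\bar b_i/T_{ij}$. By nondegeneracy the $t_i$ are distinct.

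If some $t_i$ is negative, then at the negative one closest to zero, $x_j$ is the only negative component. If at least two $t_i$ are positive, then at the second smallest positive one, exactly one component is negative. Both cases are impossible. The column $(T_{ij})_{i\in B}$ is nonzero because $\mathcal P$ is bounded. It therefore has exactly one nonzero entry, and that entry is positive. Assigning $j$ to the corresponding row gives the required groups. □

## 3 Distance to the Uniform Distribution

Positive scaling of the variables commutes with taking $w$-centers and preserves the uniform distribution. We scale so that $x^e=e$ and orthonormalize the equations again. Then

$$b=Ae,\qquad A^TAe=e,\qquad e^Tx=n\ \text{ for all }x\in\mathcal P.$$

The *leverage scores at the center* are $\ell_i=\|a_i\|^2$. In the original variables they are the diagonal entries of the orthogonal projection onto the range of $diag(x^e)A^T$. They lie in $[0,1]$ and sum to $m$. Define

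$$\lambda=\max_i\ell_i,\qquad \varepsilon=\lambda\sqrt m,\qquad h=(I-A^TA)\ell,\qquad \kappa=\|h\|.\tag{3.1}$$

Note that $1/n\le\lambda\le\varepsilon$ and $\|\ell\|\le\sqrt{\lambda m}$.

For $t\in[0,1]$, let $U_t$ be the distribution on $\mathcal P$ with density proportional to $\exp(t\,\ell^Tx)$. Thus $U_0$ is uniform. For $\theta\in[0,1]$, let $\nu_\theta$ be the distribution of $x^w$ when

$$w_i=\frac{\xi_i}{1+\theta\ell_i},\qquad i=1,\dots,n.\tag{3.2}$$

Uniformly random weights correspond to $\theta=0$. We write $d(\cdot,\cdot)$ for total variation distance, that is, the largest difference between the probabilities of a Borel set. The letter $C$ denotes positive absolute constants, and matrix norms without a subscript are spectral norms.

Put $\zeta=\xi-e$ and $L=80\ln n$. We use two known inequalities.

**F1** If $H_i$ are symmetric matrices of order at most $n$ and $\|\sum H_i^2\|\le\sigma^2$, then

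$$\Pr\Big(\Big\|\sum\zeta_iH_i\Big\|>L\sigma\Big)\le2ne^{-L/4}=2n^{-19}.$$

This follows from the matrix Bernstein inequality [16, Theorem 6.2], since $0\le\mathbf E\zeta_i^j\le j!/2$ for $j\ge2$ and $\|H_i\|\le\sigma$. By symmetric dilation it also holds for vectors $H_i\in\mathbf R^m$ with $\sum\|H_i\|^2\le\sigma^2$.

**F2** If $g$ is $\Lambda$-Lipschitz on $\mathbf R^n$, there is a number $g_0$ such that $\Pr(|g(\xi)-g_0|>t)\le Ce^{-t/(C\Lambda)}$ for all $t>0$; see [2].

Let $\mathcal G$ be the set of $\xi>0$ satisfying

$$\begin{aligned}
&\|\zeta\|_\infty\le L, &&\|A^TA\zeta\|_\infty\le L\sqrt\lambda, &&\|A\zeta\|\le L\sqrt m,\\
&\|A\,diag(\zeta)A^T\|\le L\sqrt\lambda,\quad &&\|A(\ell\zeta)\|\le L\varepsilon, &&\|A(h\zeta)\|\le L\kappa\sqrt\lambda.
\end{aligned}\tag{3.3}$$

This set is convex. We have

$$\sum_j(a_i^Ta_j)^2=\ell_i,\qquad \sum_i\ell_ia_ia_i^T\preceq\lambda I,\qquad \sum_i\ell_i^3\le\varepsilon^2,\qquad \sum_ih_i^2\ell_i\le\lambda\kappa^2.$$

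Therefore $2n+4$ applications of F1 give

$$\Pr(\xi\notin\mathcal G)\le n^{-15}.\tag{3.4}$$

Given $w$, let $z=w/x^w=A^Tv$ and $M=AWZ^{-2}A^T$. Differentiating $A(w/z)=b$ gives

$$dz=A^TM^{-1}AZ^{-1}dw.\tag{3.5}$$

The next lemma locates $z$ when $\xi\in\mathcal G$.

**Lemma 3.1** *Assume $\varepsilon L^4\le1/400$. If $\xi\in\mathcal G$ and $w$ is given by (3.2), then*

$$\|z-e\|_\infty\le2L\sqrt\varepsilon,\qquad\|z-e\|\le2L\sqrt m,\qquad M\succeq\tfrac12I.$$

**Proof:** The assumption implies $L\sqrt\varepsilon\le10^{-3}$. Write $w=e+\zeta+\beta$. Then $w_i\le\xi_i\le2L$ and $|\beta_i|\le2L\ell_i$. By (3.3),

$$AWA^T\succeq(1-L\sqrt\lambda-2L\lambda)I\succeq0.99\,I.\tag{3.6}$$

The multiplier $v$ is the unique minimizer on $\mathcal K$ of the strictly convex function

$$\Psi(v)=b^Tv-\sum_iw_i\ln(a_i^Tv).$$

Let $\delta=A^TA\zeta$ and $\bar v=A(e+\zeta)$, so that $\bar z=A^T\bar v=e+\delta$. Direct multiplication verifies that

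$$e-\frac w{\bar z}=(\delta-\zeta)+\zeta\delta-\frac{\beta+\xi\delta^2}{\bar z}.$$

Apply $A$ to both sides. The left side becomes $\nabla\Psi(\bar v)$. On the right, $A(\delta-\zeta)=0$ and $A(\zeta\delta)=A\,diag(\zeta)A^TA\zeta$. Using (3.3) and $\bar z\ge e/2$, we obtain

$$\|\nabla\Psi(\bar v)\|\le(L^2+4L+4L^3)\sqrt{\lambda m}\le9L^3\sqrt{\lambda m}.$$

Consider the ball of radius $20L^3\sqrt{\lambda m}$ about $\bar v$. For every $v'$ in it,

$$\|A^Tv'-e\|_\infty\le L\sqrt\lambda+20L^3\varepsilon\le2L\sqrt\varepsilon.$$

Together with (3.6), this shows that the ball lies in $\mathcal K$ and that $\nabla^2\Psi\succeq I/2$ on it. The outward radial derivative of $\Psi$ is then positive on the boundary, so $v$ lies in the ball. The first and third claims follow, since $M=\nabla^2\Psi(v)$. For the second,

$$\|z-e\|\le L\sqrt m+20L^3\sqrt{\lambda m}\le2L\sqrt m.\qquad\square$$

By Lemma 2.1 and (3.2), the conditional density of $x$ given $v$ is proportional to

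$$\det(AXZ^{-1}A^T)\exp\Big(-\theta\sum_i\ell_iz_ix_i\Big).$$

Its density relative to $U_{1-\theta}$ is therefore proportional to $e^{\varphi(x,z)}$, where

$$\varphi(x,z)=\ln\det(AXZ^{-1}A^T)-\theta\sum_i\ell_iz_ix_i-(1-\theta)\ell^Tx+(1+\theta)\ell^Tz.\tag{3.7}$$

This function is concave in $x$. Its last term does not affect the conditional distribution. We include it to obtain the cancellation in the following lemma.

**Lemma 3.2** *Assume $\varepsilon L^4\le1/400$. There are a number $\varphi_0$ and an absolute constant $C_1\ge1$ such that*

$$\Pr\big(|\varphi(x^w,z)-\varphi_0|>C_1\varepsilon L^4\big)\le2n^{-15}.$$

**Proof:** We first bound the gradient of

$$F(w)=\varphi(x^w,z)=\ln\det M-\theta\ell^Tw-(1-\theta)\ell^T(w/z)+(1+\theta)\ell^Tz$$

for $\xi\in\mathcal G$. Put $q_i=a_i^TM^{-1}a_i$. The partial derivatives of the right side with respect to $w$ and $z$ are

$$g=\frac q{z^2}-\theta\ell-(1-\theta)\frac\ell z,\qquad g'=-\frac{2wq}{z^3}+(1-\theta)\frac{\ell w}{z^2}+(1+\theta)\ell.$$

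By (3.5),

$$\nabla F=g+Z^{-1}A^TM^{-1}Ag'.\tag{3.8}$$

The matrix with entries $(a_i^Ta_j)^2$ is symmetric and nonnegative, with row sums $\ell_i\le\lambda$. Consequently the map $u\mapsto A\,diag(u)A^T$, from the Euclidean norm to the Frobenius norm, has norm at most $\sqrt\lambda$. The same holds for its adjoint $H\mapsto(a_i^THa_i)_i$. Now

$$M-I=A\,diag(\zeta)A^T+A\,diag\big(\beta+w(z^{-2}-e)\big)A^T.$$

By (3.3) and Lemma 3.1, it follows that $\|M-I\|_F\le CL^2\sqrt{\lambda m}$. Since $M\succeq I/2$, we get

$$\|q-\ell\|\le\sqrt\lambda\,\|M^{-1}-I\|_F\le CL^2\varepsilon.$$

Hence the vector $r$ with components $r_i=|q_i-\ell_i|+\lambda|z_i-1|$ satisfies $\|r\|\le CL^2\varepsilon$. Comparing $g$ and $g'$ with their values at $q=\ell$, $z=e$ gives

$$|g_i|\le Cr_i,\qquad|g_i'+(1+\theta)\ell_i(w_i-1)|\le CLr_i.$$

Also,

$$\|A(\ell(w-e))\|\le\|A(\ell\zeta)\|+\lambda\|\beta\|\le3L\varepsilon.$$

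Substitution in (3.8) yields $\|\nabla F\|\le CL^3\varepsilon$.

Because $\mathcal G$ is convex and (3.2) is a contraction, $F$ is $CL^3\varepsilon$-Lipschitz on $\mathcal G$ as a function of $\xi$. Extend it to $\mathbf R^n$ with the same Lipschitz constant. The conclusion follows from F2 and (3.4). □

Lemma 3.2 says that the density is nearly constant where $x^w$ usually falls. It does not yet exclude a large part of $\mathcal P$ that $x^w$ almost never visits. Concavity of $\varphi$ rules this out.

**Lemma 3.3** *Let $U$ have a log-concave density on $\mathcal P$, let $\varphi$ be concave on $ri(\mathcal P)$, and let $\nu$ be the probability measure proportional to $e^\varphi U$. Suppose that $0<s\le1$, $T\ge2s$, and*

$$\nu(|\varphi|>s)\le p,\qquad U(\varphi<-T)\le\eta.$$

*Then $d(\nu,U)\le C(s+pT/s+\eta)$.*

**Proof:** We may assume $p\le1/2$. Put

$$D=\{|\varphi|\le s\},\qquad V(t)=U(\varphi\ge-t),\qquad R=\int e^\varphi dU.$$

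From $\nu(D)\ge1/2$ we get $R\le2e^sU(D)\le CV(s)$. Therefore

$$U(\varphi>s)\le pR\le Cp,\qquad V(2s)-V(s)\le e^{2s}pR\le CpV(s).$$

Prékopa's theorem [12] and the concavity of $\varphi$ imply that $\ln V$ is concave. Hence

$$\ln\frac{V(T)}{V(s)}\le\frac{T-s}s\ln\frac{V(2s)}{V(s)}\le\frac{CpT}s.$$

Since $V(T)\ge1-\eta$, we obtain

$$U(D)=V(s)-U(\varphi>s)\ge1-\eta-CpT/s.$$

The conditional distributions of $\nu$ and $U$ on $D$ have a density ratio between $e^{-2s}$ and $e^{2s}$. Thus $d(\nu,U)\le\nu(D^c)+U(D^c)+e^{2s}-1$, which proves the lemma. □

We can now prove the main result.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every polytope (1.3) and every $\theta\in[0,1]$,*

$$d(\nu_\theta,U_{1-\theta})\le C\lambda\sqrt m\,\ln^4n.$$

*In particular, the weights $w_i=\xi_i/(1+\ell_i)$ give a center within this distance of the uniform distribution.*

**Proof:** Let $s=C_1\varepsilon L^4$, and note that $s\ge1/n$. We may assume $s\le1/400$, since otherwise the claim is trivial for large $C$.

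Put $\rho=n^{-2}$. The set $e+(1-\rho)(\mathcal P-e)$ is contained in $\{x\ge\rho e\}$. Since $\ell^T(x-e)\le n$ on $\mathcal P$, a change of variables shows that its $U_{1-\theta}$-measure is at least

$$(1-\rho)^ne^{-\rho n}\ge1-2/n.$$

Fix $v$ with $\|z-e\|_\infty\le1/2$, and let $p(v)$ be the conditional probability of $|\varphi-\varphi_0|>s$. By (3.7), we have $\varphi\le Cn\ln n$ on $ri(\mathcal P)$, and $\varphi\ge-Cn\ln n$ wherever $x\ge\rho e$. If $p(v)<1$, the upper bound also gives $\varphi_0\le Cn\ln n+s$. We may then apply Lemma 3.3 to $\varphi(\cdot,z)-\varphi_0$ with $\eta=2/n$ and $T=Cn\ln n$. The distance between $U_{1-\theta}$ and the conditional distribution of $x^w$ given $v$ is at most

$$C\big(s+p(v)\,n^2\ln n\big).$$

This bound is trivially valid when $p(v)=1$.

Now average over $v$. Lemma 3.2 gives $\mathbf E\,p(v)\le2n^{-15}$. By Lemma 3.1 and (3.4), the excluded values of $v$ have probability at most $n^{-15}$. Convexity of total variation distance gives $d(\nu_\theta,U_{1-\theta})\le Cs$. □

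For uniformly random weights, Theorem 3.1 identifies the bias as an exponential tilt by the leverage scores. The next theorem measures it. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2** *Along any sequence of polytopes (1.3) with $\lambda\sqrt m\,\ln^4n\to0$,*

$$d(\nu_0,U_0)-\big(2\Phi(\kappa/2)-1\big)\to0.$$

*Along such a sequence, uniformly random weights therefore give an asymptotically uniform solution if and only if $\kappa\to0$.*

**Proof:** The hypothesis forces $n\to\infty$. By Theorem 3.1 we may replace $\nu_0$ with $U_1$. Since $\ell-h$ is in the range of $A^T$, the density of $U_1$ is proportional to $\exp(h^Tx)$. If $\kappa=0$, then $U_1=U_0$. Otherwise put $u=h/\kappa$.

Take $w=\xi$. By (3.5), the gradient of $u^Tx^w-u^Tw$ is

$$(Z^{-1}-I)u-Z^{-1}A^TM^{-1}AWZ^{-2}u.$$

Since $Au=0$, we have

$$AWZ^{-2}u=A(u\zeta)+AW(Z^{-2}-I)u.$$

By (3.3) and Lemma 3.1, the gradient has norm at most $CL^2\sqrt\varepsilon$ on $\mathcal G$, and this tends to zero. From F2 and (3.4) we obtain constants $t_0$, one for each polytope, such that

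$$u^Tx^w-t_0-u^T\zeta\to0\quad\text{in probability}.\tag{3.9}$$

Let $\chi$ be the density of $u^Tx-t_0$ under $U_1$. It is log-concave by [12]. Under $U_0$, the same variable has density proportional to $e^{-\kappa t}\chi(t)$. The distance between these two densities equals $d(U_1,U_0)$, because the likelihood ratio depends only on $u^Tx$. It suffices to consider subsequences on which $\kappa\to\kappa_*\in[0,\infty]$.

Suppose $\kappa_*=0$. The variable $u^T\zeta$ has mean zero and variance one, so (3.9) and Theorem 3.1 show that the densities $\chi$ form a tight family. By Borell's lemma [4], a tight log-concave family has a common exponential tail bound. Hence $\int|e^{-\kappa t}-1|\chi(t)\,dt\to0$, and the distance tends to zero.

Suppose $\kappa_*>0$. Then

$$\|u\|_\infty\le(\lambda+\sqrt\lambda\,\|\ell\|)/\kappa\le2\varepsilon/\kappa\to0.$$

Lyapunov's central limit theorem, (3.9) and Theorem 3.1 show that $\chi$ converges weakly to the standard normal density $\Phi'$. For log-concave densities this implies

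$$\int e^{a|t|}\,|\chi(t)-\Phi'(t)|\,dt\to0\quad\text{for every }a>0;\tag{3.10}$$

see [7, Proposition 2]. If $\kappa_*$ is finite, the tilted density therefore converges in $L^1$ to the normal density with mean $-\kappa_*$ and variance one. The distance tends to $2\Phi(\kappa_*/2)-1$.

If $\kappa_*=\infty$, fix $a>0$. The tilted distribution decreases stochastically as the tilt grows. Eventually it gives $\{t\le-a/2\}$ at least the mass given by the distribution with tilt $a$. By (3.10), the lower limit of the distance is at least $2\Phi(a/2)-1$. Letting $a\to\infty$ completes the proof. □

Every limiting distance in $[0,1]$ occurs. Take three groups of $k$ variables, with group sums satisfying $s_1=s_2$ and $s_1+s_2+s_3=3k$. The center is $e$. The leverage scores are $5/(6k)$ in the first two groups and $1/(3k)$ in the third. The product of $N$ copies has $\kappa^2=N/(6k)$, and it satisfies the hypothesis of Theorem 3.2 as $k\to\infty$ whenever $N\le k^{3/2}$.

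When all leverage scores are equal, no correction is needed.

**Corollary 3.1** *Suppose the coordinate permutations preserving $\mathcal P$ act transitively on the coordinates. Then uniformly random weights satisfy*

$$d(\nu_0,U_0)\le C\,\frac{m^{3/2}\ln^4n}{n}.$$

*For the polytope of $k\times k$ doubly stochastic matrices, the distance is $O(k^{-1/2}\ln^4k)$.*

**Proof:** Symmetry gives $\ell=(m/n)e$. Since $e^Tx$ is constant on $\mathcal P$, we have $U_1=U_0$. Apply Theorem 3.1 with $\theta=0$. For doubly stochastic matrices, $n=k^2$ and $m=2k-1$. □

Finally, we show that $\lambda\sqrt m$ is the right quantity to require to be small.

**Proposition 3.1** *For all positive integers $k$ and $N$, there is a polytope (1.3) with $n=4kN$, $m=3N$, $\lambda=3/(4k)$ and $\kappa=0$ such that, for all $\theta\in[0,1]$,*

$$d(\nu_\theta,U_0)\ge1-\exp(-\lambda^2m/169).$$

**Proof:** Take four groups of $k$ variables, with group sums satisfying

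$$s_1=s_3,\qquad s_2=s_4,\qquad s_1+s_2+s_3+s_4=4k,$$

and form the product of $N$ copies. By symmetry the center is $e$ and all leverage scores equal $3/(4k)$. Hence $\kappa=0$, and $\nu_\theta$ does not depend on $\theta$.

In one copy, put $t=s_1/(2k)$. Under $U_0$, its density is proportional to $\prod_js_j^{k-1}$, so $t$ has the distribution $\mathrm{Beta}(2k-1,2k-1)$. At the $w$-center, $t$ is the fraction of the copy's total weight that lies in groups 1 and 3. It has the distribution $\mathrm{Beta}(2k,2k)$. Under both measures the copies are independent.

Let $G(a)=\ln\big(\Gamma(a)^2/\Gamma(2a)\big)$. The duplication formula gives

$$G''(a)=\sum_{j\ge0}\Big[\frac1{(a+j)^2}-\frac1{(a+j+\frac12)^2}\Big]\ge\frac1{2(a+\frac12)^2}.$$

The Hellinger affinity $\omega$ of the two Beta distributions therefore satisfies

$$\ln\omega=G(2k-\tfrac12)-\tfrac12\big(G(2k-1)+G(2k)\big)\le-\frac1{100k^2}.$$

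Affinities multiply over independent copies, so the distance is at least $1-\omega^N$. The claim follows from $\lambda^2m=27N/(16k^2)$. □

## 4 Concluding Remarks

The weights in the convergence theorem of [17] determine which solution is reached, and we have described what happens when they are chosen at random. Exact uniformity holds only for coordinate products of simplices. When $\lambda\sqrt m\,\ln^4n$ is small, the error is, up to that order, an exponential tilt by the leverage scores. It can be removed by computing the analytic center and dividing the $i$th weight by $1+\ell_i$. Two center computations then produce a solution that is nearly uniform in total variation. Under the symmetry of Corollary 3.1, one computation is enough.

These statements concern exact centers, and our constants have not been optimized. Since $\lambda\ge m/n$, the bound in Theorem 3.1 is useful only when $m$ is smaller than about $n^{2/3}$. Proposition 3.1 shows that the condition on $\lambda\sqrt m$ cannot be weakened in general by more than logarithmic factors. Unlike a Markov chain, the procedure also has no parameter that drives the error to zero for a fixed polytope. We do not know whether the logarithmic factor can be removed, or what the exact rate is for doubly stochastic matrices.
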